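# Can Contextual Goal-Oriented Problems Be Solved with Unpaired Offline Datasets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2024) solve Contextual Goal-Oriented (CGO) problems from $N$ unlabeled transitions and $M$ context-goal examples. The algorithm they analyze has a third input: the joint distribution of start state and context, which neither dataset reveals. We determine what can be achieved without it. Under their assumptions, every learner restricted to the two datasets has constant worst-case regret, even with function classes of polynomial size. Under density-ratio coverage $W$ and with $N\ge M$, the minimax regret is of order $W\sqrt{\Lambda/M}$, where $\Lambda$ is the log-size of the classes. The linear dependence on coverage and the slow rate in their bound are then both optimal. If the start and context marginals are known, and the joint distribution is at most $\kappa\ge2$ times their product, the minimax regret is of order $\sqrt{\kappa\Lambda(C_{\rm dyn}/N+C_{\rm goal}/M)}$, where $C_{\rm dyn},C_{\rm goal}$ bound their concentrability coefficients. Both rates are tight up to factors depending only on the discount.

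## 1 Introduction

In a CGO problem, an agent receives a context and must reach any state in the goal set that the context describes. For example, a courier may be told to leave a parcel at any depot that accepts it. Driving logs show how the roads connect, and delivery records show some depots that accept each kind of parcel. Neither source shows where the courier tends to be when a given parcel is assigned. We call such datasets *unpaired*.

Fan et al. [3] formalize this setting and propose CODA, which merges the two datasets into one offline reinforcement learning (RL) dataset. With PSPI [15] as the solver, their Theorem 5.4 bounds the regret by

$$
\mathfrak C_{\rm dyn}\left(\sqrt{\Lambda/N}+\sqrt{\Lambda/M}\right)+\mathfrak C_{\rm goal}\sqrt{\Lambda/M}, \tag{1}
$$

up to horizon and confidence factors. Three improvements look plausible. Concentrability usually appears under a square root. Noiseless goal labels usually give a $1/M$ rate. Finally, Fan et al. suggest that their coverage conditions should also suit other solvers, such as the IQL solver of their experiments.

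However, the PSPI objective is an expectation under the joint distribution $d_0$ of start and context [3, Appendix A.3]. We show that **all three improvements are impossible for a learner that has only the two datasets**. This holds even when the dynamics and both marginals of $d_0$ are known, and training and test contexts have the same distribution. Only the coupling between starts and contexts is hidden.

We also give an algorithm that does not use $d_0$ and matches the lower bounds. Given $K$ samples from $d_0$, it pays only $O(\Lambda/K)$ for not knowing $d_0$, and this term is tight up to a logarithm.

## 2 Related Work

**Pessimistic offline RL.** Version-space pessimism [15] evaluates policies at a known initial state. A random start can be reduced to this case with a dummy state, but in CGO the transitions out of that state are exactly the missing paired samples. Pointwise pessimism [6] does not need $d_0$, but its guarantee depends on pointwise confidence widths, which the coefficients in (1) do not control. The lower bounds of [12] grow like the square root of the coverage coefficient. The recent lower bounds and decision rules of [10] concern $Q^\star$-approximation with a fixed initial state. To our knowledge, the cost of an unknown start-context coupling has not been determined before.

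**Learning from positive data.** Complements of singletons are a classical obstruction in the positive-only model of [11], and our hard instances build on them. The closest result is that of Lee, Mehrotra and Zampetakis [9]. They learn a classifier from $\tilde O(\kappa^2\,\mathrm{VC}/\epsilon^2)$ positive and reference samples when the test distribution is at most $\kappa$ times the reference. We borrow the idea of a dominating reference. Our problem also involves unknown dynamics and partial coverage, and our lower bound must keep both marginals fixed. Multiplicative weights over reward hypotheses appear in [13, 7], where the demonstrations are drawn under the test distribution.

**Covariate shift.** Transductive learners with abstention [5, 8] receive unlabeled samples from the test distribution, which an unpaired learner lacks. Minimax regret optimization [1] handles a class of reweightings, and its general bounds pay for the size of that class. We allow all bounded reweightings. Our algorithm uses shortfall risk [4], and it treats the test point symmetrically with a reference sample, as conformal prediction does [14].

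## 3 Preliminaries

**CGO setup.** We follow [3]. Let $\mathcal X=\mathcal S\times\mathcal C$ be the set of state-context pairs $x=(s,c)$. An episode starts at $x_0\sim d_0$. The context stays fixed and the state follows $P(s'|s,a)$. Let $G\subset\mathcal X$ be the goal set, $R=\mathbb 1_G$, and $T$ the first time at which $x_T\in G$. For $\gamma\in(0,1)$, define

$$
V^\pi(x)=\mathbb E_\pi[\gamma^T\mid x_0=x],\qquad J(\pi)=\mathbb E_{d_0}V^\pi,\qquad H=1/(1-\gamma).
$$

Write $\mathcal Th(x,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}h(s',c)$ and $f(x,\pi)=\mathbb E_{a\sim\pi(\cdot|x)}f(x,a)$, and let $\mathcal T^\pi f=\mathcal T[f(\cdot,\pi)]$. The function $Q^\pi$ equals $1$ on $G$ and $\mathcal TV^\pi$ elsewhere.

**Offline data.** The learner receives $N\ge2$ i.i.d. transitions from $\mu_{\rm dyn}$. Independently, it receives $M\ge2$ i.i.d. examples from a distribution $\mu_{\rm goal}$ supported on $G$. Let $q$ be the context marginal of $\mu_{\rm goal}$, let $p$ be the state marginal of $d_0$, and let $\bar\mu(s,c,a)=\mu_{\rm dyn}(s,a)q(c)$.

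**Learners.** The learner knows finite classes $\mathcal F$ and $\mathcal G$ of $[0,1]$-valued functions on $\mathcal X\times\mathcal A$ and $\mathcal X$, and a finite policy class $\Pi$. It may output any randomized, history-dependent policy $\hat\pi$. Its regret against $\pi$ is $\mathbb E[J(\pi)-J(\hat\pi)]$. Throughout, $\Lambda$ is a known number with

$$
\Lambda\ge\log(|\mathcal F||\mathcal G||\Pi|)\qquad\text{and}\qquad\Lambda\ge13\log(M+N).
$$

The symbol $\lesssim$ hides universal constants, and $\Theta_\gamma$ hides factors depending only on $\gamma$.

## 4 Hidden Couplings and Shortfall Selection

We first describe the construction behind the lower bounds, and then the algorithm.

### 4.1 The Hidden-Coupling Construction

Fix a finite field $\mathbb F$ of size $k\ge4$, integers $B\ge1$ and $m\ge2$, and numbers $0<\eta\le\epsilon\le1/4$. The hidden parameter $\theta=(\theta_1,\dots,\theta_B)$ consists of $B$ affine maps $\mathbb F\to\mathbb F$, whose graphs we call *lines*. There are three kinds of objects, each with a *tag* $\tau\in[m]$.

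- A *site* is $z=(\tau,y)$ with $y\in\mathbb F$.
- A *fork* is an ordered pair $\phi=(z_0,z_1)$ of distinct sites with the same tag.
- A *key* is $o=(\tau,b,u,v)$ with block $b\in[B]$ and $u,v\in\mathbb F$. It *closes* the site $z_\theta(o)=(\tau,\theta_b(u)+v)$ and leaves all other sites *open*.

Let $\alpha_0$ be uniform on the pairs $(o,z)$ with different tags, and let $\beta_0$ be uniform on the pairs $(o,\phi)$ with different tags. Let $\alpha_\theta$ be uniform on the pairs $(o,z)$ with equal tags and $z$ open. Let $\beta_\theta$ be uniform on the pairs $(o,\phi)$ with $z_\theta(o)\in\phi$. Define

$$
\mu_\theta=(1-\eta)\alpha_0+\eta\alpha_\theta,\qquad d_\theta=(1-\epsilon)\beta_0+\epsilon\beta_\theta .
$$

**Interpretation.** Keys are parcels and sites are depots. Each parcel is refused by one depot. With probability $\epsilon$, the courier starts at a fork that leads to that depot and to one other. Such starts make up about $1/k$ of the product distribution, so a dependence ratio $\kappa\ge2$ permits $k\approx\kappa/\epsilon$. Goal coverage permits $\eta=\epsilon/C_{\rm goal}$, and an example from $\alpha_\theta$ eliminates about a $1/k$ fraction of the lines in one block. The learner therefore needs about $k\Lambda/\eta=\kappa C_{\rm goal}\Lambda/\epsilon^2$ examples. We use lines because they have few distinct intersections, which keeps $\mathcal F$ small under the closure assumption of [3].

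### 4.2 Method

Transductive Shortfall Selection (TSS) takes three samples:

- $N'$ i.i.d. transitions $(x,a,x')$ with $(x,a)\sim\bar\mu$;
- $M'$ i.i.d. goal examples;
- $n$ i.i.d. *reference points* $x_1,\dots,x_n$ from a distribution $\nu$, independent of the first two samples.

Let $\ell(f,h)$ be the average of $(f(x,a)-\gamma h(x'))^2$ over the transitions. Following [3, 15], let $\mathcal V_\pi$ be the set of functions $h=\max(g,f(\cdot,\pi))$ such that $g\in\mathcal G$ is binary, $g=1$ on all goal examples, $f\in\mathcal F$, and

$$
\ell(f,h)\le\min_{f'\in\mathcal F}\ell(f',h)+24\Lambda/N'.
$$

If this set is empty, put $\mathcal V_\pi=\{0\}$. Given $r\in(0,1]$ and a distribution $w_\pi$ on $\mathcal V_\pi$, the *shortfall score* $U_\pi(x)\in[r,1+r]$ is the unique solution of

$$
\mathbb E_{h\sim w_\pi}\big(U_\pi(x)-h(x)\big)_+=r. \tag{2}
$$

> **Algorithm 1: TSS** (run after observing the initial pair $x_0$)
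>
> 1. Let $\hat{\mathbb E}$ be the average over $x_0,\dots,x_n$, and let $I=\lceil2\Lambda|\Pi|^2n^2\rceil$. Start with each $w_\pi$ uniform.
> 2. For $j=1,\dots,I$:
>    - Compute the scores $U^j_\pi$ from (2). Let $\sigma_j(x)\in\arg\max_\pi U^j_\pi(x)$, breaking ties in a fixed order.
>    - Set $y^j_\pi(h)=\hat{\mathbb E}\big[\mathbb 1\{\sigma_j(x)=\pi\}(U^j_\pi(x)-h(x))_+\big]$.
>    - Multiply $w_\pi(h)$ by $\exp\big(\sqrt{2\Lambda/I}\,y^j_\pi(h)\big)$ and renormalize each $w_\pi$.
> 3. Draw $j$ uniformly and follow the policy $\sigma_j(x_0)$ for the whole episode.

**Interpretation.** A hypothesis $h$ gains weight when it predicts that the selected policies fall short of their scores. This controls the positive part of the overestimation error. Unlike a signed average, a positive part remains controlled under every bounded reweighting of $\nu$.

## 5 Unpaired Data Forces the Slow Rate

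We use the assumptions and coefficients of [3].

**Assumption 5.1 (Realizability and completeness).** We have $R\in\mathcal G$. For all $f\in\mathcal F$, $g\in\mathcal G$ and $\pi\in\Pi$, the functions $Q^\pi$, $\max(g,f(\cdot,\pi))$ and $\mathcal T^\pi f$ belong to $\mathcal F$.

**Definition 5.2 (Concentrability).** Let

$$
\rho^\pi_{\notin G}(x,a)=\mathbb E_\pi\sum_{t<T}\gamma^t\mathbb 1\{x_t=x,a_t=a\},\qquad \rho^\pi_{\in G}(x)=\mathbb E_\pi\big[\gamma^T\mathbb 1\{x_T=x\}\big].
$$

The coefficients $\mathfrak C_{\rm dyn}(\pi)$ and $\mathfrak C_{\rm goal}(\pi)$ are the least nonnegative numbers such that, for all $f,f'\in\mathcal F$ and $g\in\mathcal G$,

$$
\|f-\mathcal T^\pi f'\|^2_{\rho^\pi_{\notin G}}\le\mathfrak C_{\rm dyn}(\pi)\|f-\mathcal T^\pi f'\|^2_{\bar\mu},\qquad
\|g-R\|^2_{\rho^\pi_{\in G}}\le\mathfrak C_{\rm goal}(\pi)\|g-R\|^2_{\mu_{\rm goal}}.
$$

We say that $\pi$ has *density-ratio coverage* $W$ if $d_0(G)=0$, $\rho^\pi_{\notin G}\le W\bar\mu$ and $\rho^\pi_{\in G}\le W\mu_{\rm goal}$. Both coefficients are then at most $W$.

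**Definition 5.3 (Minimax regret).** Fix $\kappa>1$, $C_{\rm dyn}\ge8$, $C_{\rm goal}\ge1$ and an integer $K\ge0$. Consider all problems and comparators $\pi\in\Pi$ such that:

- Assumption 5.1 holds;
- $\mathfrak C_{\rm dyn}(\pi)\le C_{\rm dyn}$ and $\mathfrak C_{\rm goal}(\pi)\le C_{\rm goal}$;
- $d_0$ has context marginal $q$, and $d_0\le\kappa\,p\otimes q$.

Let $\mathfrak R$ be the minimax regret of learners that receive the two datasets, the exact marginals $p$ and $q$, and $K$ independent samples from $d_0$. Write

$$
\Delta=\Lambda\left(\frac{C_{\rm dyn}}N+\frac{C_{\rm goal}}M\right).
$$

We now state the main results, with the convention $1/0=\infty$. All proofs are in Appendix A.

**Theorem 5.4 (Lower bound).**

$$
\mathfrak R\ \ge\ \frac{\gamma}{6000}\min\left\{1,\ \kappa-1,\ \sqrt{(\kappa-1)\Delta},\ \frac{\Lambda}{K\log(M+N)}\right\}.
$$

**Theorem 5.5 (Upper bound).** Suppose that Assumption 5.1 holds and $d_0\le\kappa\nu$ for some $\kappa\ge1$. For $\pi\in\Pi$, put $\delta_{\rm dyn}=H\mathfrak C_{\rm dyn}(\pi)\Lambda/N'$ and $\delta_{\rm goal}=\mathfrak C_{\rm goal}(\pi)\Lambda/M'$. Then TSS satisfies

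$$
\mathbb E[J(\pi)-J(\hat\pi)]\lesssim\sqrt{\delta_{\rm dyn}}+\frac{\delta_{\rm dyn}+\delta_{\rm goal}+\kappa\Lambda/n}{r}+(\kappa-1)r+e^{-\Lambda}.
$$

**Corollary 5.6 (Known marginals).** Let $E_0=\sqrt{HC_{\rm dyn}\Lambda/N}+C_{\rm goal}\Lambda/M$. Then

$$
\mathfrak R\lesssim E_0+\min\left\{1,\ \kappa-1,\ \sqrt{(\kappa-1)H\Delta},\ \frac\Lambda K\right\}.
$$

In particular, if $K=0$ and $\kappa\ge2$, then $\mathfrak R=\Theta_\gamma\big(\min\{1,\sqrt{\kappa\Delta}\}\big)$.

**Corollary 5.7 (Two datasets only).** Suppose that Assumption 5.1 holds and the learner's only data are the two datasets.

1. For every $M$, $N$ and learner, there is a problem on which the regret against an optimal policy $\pi^\star\in\Pi$ is at least $\gamma/2080$, although $\mathfrak C_{\rm dyn}(\pi^\star)\le4$, $\mathfrak C_{\rm goal}(\pi^\star)\le1$ and $|\mathcal F||\mathcal G||\Pi|\le(M+N)^{13}$.
2. If $d_0(s,c)\le\kappa_0\,\mu_{\rm dyn}(s)q(c)$, then TSS has regret
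$$
\lesssim\big(\kappa_0+H\mathfrak C_{\rm dyn}(\pi)+\mathfrak C_{\rm goal}(\pi)\big)\sqrt{\Lambda/\min(M,N)}
$$
against every $\pi\in\Pi$, without knowing any of the three coefficients.
3. For $N\ge M$ and $W\ge8$, the minimax regret against comparators with density-ratio coverage $W$ is
$$
\Theta_\gamma\Big(\min\big\{1,\ W\sqrt{\Lambda/M}\big\}\Big).
$$

**Interpretation.** The term $E_0$ is the bound for a learner that knows $d_0$. It is a routine sharpening of the argument of [3], and it has both the square root on dynamics coverage and the fast goal rate. Theorem 5.4 shows that, without paired samples, the fast rate is lost for every fixed $\kappa>1$.

Corollary 5.7(3) shows that the form of (1) is exactly right for two-dataset learners. One factor $\sqrt W$ pays for goal coverage, and the other pays for the unknown coupling. Regret $\epsilon$ then requires order $W^2\Lambda/\epsilon^2$ goal examples, whereas order $W\Lambda/\epsilon$ suffice on the same hard instances when $d_0$ is given.

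**Remark 5.8 (Other solvers).** CODA's augmented dataset is a function of the two datasets. By Corollary 5.7(1), no solver that reads only this dataset can satisfy (1) under the assumptions of [3]. At $M=N$, the bound would be $O(\sqrt{\log M/M})$ while the regret is constant. This does not contradict their theorem, whose algorithm is given $d_0$.

### 5.1 Discussion and Limitation

Our results are worst-case, hold in expectation, and concern finite classes. We ran no experiments. TSS enumerates the classes and outputs a start-dependent mixture of policies. We have not optimized the dependence on $H$. Theorem 5.4 and Corollary 5.6 match when the coupling term dominates $E_0$, apart from a factor $\log(M+N)$ in the term involving $K$. We do not prove a separate lower bound for $E_0$.

## 6 Conclusion

Collecting transitions and goal examples separately discards the coupling between starts and contexts. The generalized concentrability coefficients do not account for this loss. When the dependence is bounded, CGO remains learnable, with the minimax rates of Corollaries 5.6 and 5.7. Paired samples of starts and contexts, with no actions or goals attached, reduce the additional cost at rate $1/K$.

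## A Theoretical Analysis

### A.1 Properties of the Construction

Take $m=\lceil\kappa/(\kappa-1)\rceil$. For a sample size $L$, assume that

$$
\epsilon k\le\kappa-1,\qquad 8L\eta\le Bk\log k,\qquad 4K\epsilon\le B. \tag{3}
$$

**Lemma A.1.** Both marginals of $d_\theta$ are uniform, and $d_\theta$ is at most $\kappa$ times their product. If $(o,\phi)\sim d_\theta$ and $z$ is a uniform open site of $\phi$, then $(o,z)$ has law $(1-\epsilon)\alpha_0+\epsilon\alpha_\theta$. This law is at most twice the uniform law.

*Proof.* Under $\beta_0$, both marginals are uniform by symmetry. Under $\beta_\theta$, the key is uniform. The shift $v$ makes $z_\theta(o)$ uniform, so the fork is uniform too.

The nonzero densities of $d_\theta$ with respect to the uniform law are $(1-\epsilon)m/(m-1)$ and $\epsilon mk/2$. Both are at most $\kappa$, because $\kappa/(\kappa-1)\le m\le2\kappa/(\kappa-1)$ and $\epsilon k\le\kappa-1$.

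The law of $(o,z)$ follows from the definitions. Its densities are at most $m/(m-1)\le2$ and $\epsilon mk/(k-1)$. The latter is at most $4/3$, since $\epsilon m\le2\epsilon+2\epsilon/(\kappa-1)\le1/2+2/k\le1$. ∎

**Lemma A.2.** Let $\theta$ be uniform. A guesser sees $L$ examples from $\mu_\theta$, $K$ pairs from $d_\theta$ and a test pair $(o,\phi)\sim\beta_\theta$, all independent given $\theta$. It then picks a site of $\phi$. Under (3), it picks the closed site with probability at least $1/20$.

*Proof.* **Reduction to one block.** The block of each sample, and whether its tags agree, are independent of $\theta$. Let $b$ be the test block, and let $t$ count the equal-tag examples in block $b$.

By (3) and Markov's inequality, $t>\frac12k\log k$ has probability at most $1/4$. With probability at most $1/4$, one of the $K$ pairs has equal tags and block $b$. Condition on a pattern of blocks and tag agreements for which neither event occurs. It suffices to show that the conditional error is at least $1/10$. Since $k\ge4$, we have $t\le(k-1)\log(k-1)$.

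Only these $t$ examples and the test pair depend on $\theta_b$. Represent a site $(\tau,y)$ under key $(\tau,b,u,v)$ by the point $(u,y-v)$. The tags and shifts are independent of these points and of $\theta_b$. The examples become $t$ independent uniform points off the line $\theta_b$. The test becomes two points $P_0,P_1$ with the same abscissa, exactly one of which lies on $\theta_b$.

**The posterior.** Say that a line *survives* if it avoids all $t$ points. The likelihood is constant over surviving lines through $P_0$ or $P_1$, and it is zero on other lines. Let $A_i$ count the surviving lines through $P_i$. Let $A$ be the count at the closed point and $A'$ the count at the open point. Given the observations, $P_i$ is closed with probability $A_i/(A_0+A_1)$. The error is therefore at least

$$
\mathbb E\frac{\min(A_0,A_1)}{A_0+A_1}\ge\mathbb E\frac{A_0A_1}{(A_0+A_1)^2}=\frac12\,\mathbb E\frac{A'}{A+A'}.
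$$

**A second-moment bound.** Fix $\theta_b$ and the test pair. Let $Y$ count survivors among the $k-1$ lines other than $\theta_b$ through the closed point. Let $Y'$ count survivors among the $k-1$ lines through the open point that are not parallel to $\theta_b$. Then $A=1+Y$ and $A'\ge Y'$.

Each of these $2(k-1)$ distinct lines contains $k-1$ of the $k(k-1)$ points off $\theta_b$. Hence

$$
\mathbb EY=\mathbb EY'=\omega:=(k-1)(1-1/k)^t\ge(k-1)e^{-t/(k-1)}\ge1.
$$

Any two of them together contain at least $2k-3$ points off $\theta_b$. Both survive with probability at most

$$
\Big(1-\frac{2k-3}{k(k-1)}\Big)^t=(1-1/k)^{2t}\big(1+(k-1)^{-3}\big)^t\le\tfrac32(1-1/k)^{2t}.
$$

It follows that $\mathbb E[Y'(1+Y+Y')]\le2\omega+3\omega^2\le5\omega^2$. By Cauchy–Schwarz,

$$
\mathbb E\frac{A'}{A+A'}\ge\mathbb E\frac{Y'}{1+Y+Y'}\ge\frac{(\mathbb EY')^2}{\mathbb E[Y'(1+Y+Y')]}\ge\frac15 .
$$

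The conditional error is thus at least $1/10$. ∎

### A.2 Two Families of CGO Problems

**Family I: unknown goals.** The states are the forks, the sites and a sink. The contexts are the keys. At a fork, action $a\in\{0,1\}$ leads to $z_a$. Every other transition leads to the sink. The goals are the open sites, with indicator $g_\theta$.

Set $d_0=d_\theta$ and $\mu_{\rm goal}=\mu_\theta$, with $\eta=\epsilon/C_{\rm goal}$. Let $\mu_{\rm dyn}$ draw a uniform fork or a uniform site with probability $1/2$ each, and then a uniform action. The policy $\pi_\theta$ picks a uniform open site at forks and plays $0$ elsewhere. Put $\mathcal G=\{g_\theta\}_\theta$ and $\Pi=\{\pi_\theta\}_\theta$.

Let $\mathcal U$ be the set of pointwise maxima of nonempty subsets of $\mathcal G$, and define

$$
\mathcal F_0=\{0\}\cup\mathcal{TU}\cup\{(\mathcal Tg)(\cdot,\pi):g\in\mathcal U,\ \pi\in\Pi\},\qquad
\mathcal F=\{0\}\cup\mathcal{TU}\cup(\mathcal U+\mathcal F_0).
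$$

**Lemma A.3.** Suppose that (3) holds with $L=M$. Family I satisfies Assumption 5.1, with $|\mathcal F||\mathcal G||\Pi|\le k^{13B}$ and

$$
\mathfrak C_{\rm dyn}(\pi_\theta)\le4,\qquad\rho^{\pi_\theta}_{\notin G}\le4\kappa\bar\mu,\qquad\rho^{\pi_\theta}_{\in G}\le C_{\rm goal}\,\mu_{\rm goal}.
$$

Every learner has regret at least $\gamma\epsilon/20$ against $\pi_\theta$ for some $\theta$.

*Proof.* **Closure.** Functions in $\mathcal U$ vanish off sites, and functions in $\mathcal F_0$ vanish off forks. No transition enters a fork, so $\mathcal T^\pi f\in\{0\}\cup\mathcal{TU}$ for all $f\in\mathcal F$. The set $\mathcal U$ is closed under maxima, and $\mathcal F_0$ is closed under $f\mapsto f(\cdot,\pi)$. Hence $\max(g,f(\cdot,\pi))\in\mathcal U+\mathcal F_0$. Finally, $Q^\pi=g_\theta+\mathcal Tg_\theta$ for every $\pi$.

**Size.** A member of $\mathcal U$ is determined by one intersection of lines per block. Each intersection is a line, a point or empty. Thus $1+|\mathcal U|\le1+(2k^2+1)^B\le k^{3B}$. Since $|\mathcal G|,|\Pi|\le k^{2B}$, we get $|\mathcal F|\le(1+|\mathcal U|)^2(1+|\Pi|)\le k^{9B}$.

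**Coverage.** Under $\pi_\theta$ we have $T=1$, so Lemma A.1 gives both density bounds. Now consider a residual $f-\mathcal T^{\pi_\theta}f'$.

- If $f\in\mathcal U+\mathcal F_0$, the residual is $1$ at every site whose tag differs from the context's. This set has $\bar\mu$-mass at least $1/4$. The squared norm under $\rho^{\pi_\theta}_{\notin G}$ is at most $1$.
- Otherwise the residual at a fork is $\gamma(g-g')(z_a,o)$, with $g,g'\in\mathcal U\cup\{0\}$. Under $\rho^{\pi_\theta}_{\notin G}$, the law of $(o,z_a)$ is at most twice uniform by Lemma A.1. Under $\bar\mu$ restricted to forks, it is half of uniform.

In both cases the ratio of squared norms is at most $4$.

**Regret.** The policy $\pi_\theta$ earns the maximum value $\gamma$ from every start, and choosing a closed site earns $0$. The classes, $P$, $\mu_{\rm dyn}$, $p$ and $q$ do not depend on $\theta$. The learner's first action is therefore a guess as in Lemma A.2, and $\beta_\theta$ has weight $\epsilon$ in $d_0$. ∎

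**Family II: unknown dynamics.** We exchange the roles of starts and contexts. The states are the keys, the sites and a sink. The contexts are the forks and one extra symbol $\star$. The actions are the sites. At key $o$, action $z$ leads to $z$ if $z$ is open. Every other transition leads to the sink.

The goals of a fork are its two sites, and the goals of $\star$ are all sites. Put $\mathcal G=\{R\}$. Let $d_0$ be the equal mixture of $d_\theta$ and the law of a uniform key with context $\star$. Let $\mu_{\rm goal}$ draw a context from the context marginal of $d_0$, and then a uniform goal. By Lemma A.1, $p$ and $q$ do not depend on $\theta$, and $d_0\le\kappa\,p\otimes q$.

Set $\eta=2\epsilon/C_{\rm dyn}$. With probability $1/2$, $\mu_{\rm dyn}$ draws its state and action from $\mu_\theta$. Otherwise it draws a uniform site and a uniform action.

At a key, $\pi_\theta$ picks a uniform open site of the context fork. In context $\star$, it picks a uniform site whose tag differs from the key's. It plays a fixed action at other states. Put $\Pi=\{\pi_\theta\}_\theta$. Let $f_\theta$ be $\mathcal TR$ under the dynamics $\theta$, and define

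$$
\mathcal F_0=\{0\}\cup\{f_\theta\}_\theta\cup\{f_\theta(\cdot,\pi)\}_{\theta,\pi},\qquad\mathcal F=\{0\}\cup\{f_\theta\}_\theta\cup(R+\mathcal F_0).
$$

**Lemma A.4.** Suppose that (3) holds with $L=N$. Family II satisfies Assumption 5.1, with $|\mathcal F||\mathcal G||\Pi|\le k^{7B}$, $\mathfrak C_{\rm goal}(\pi_\theta)=0$ and $\mathfrak C_{\rm dyn}(\pi_\theta)\le C_{\rm dyn}$. Every learner has regret at least $\gamma\epsilon/40$ against $\pi_\theta$ for some $\theta$.

*Proof.* Under the dynamics $\theta$, we have $\mathcal T^\pi f\in\{0,f_\theta\}$, $\max(R,f(\cdot,\pi))\in R+\mathcal F_0$ and $Q^\pi=R+f_\theta$. Also $|\mathcal F|\le4k^{4B}\le k^{5B}$. The goal coefficient is zero because $\mathcal G=\{R\}$.

The measure $\rho^{\pi_\theta}_{\notin G}$ has mass $1$. A nonzero residual has one of three forms.

- If $f\in R+\mathcal F_0$, the residual is $1$ on sites in context $\star$. This set has $\bar\mu$-mass $1/4$, so the ratio of squared norms is at most $4$.
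- A residual $\pm f_{\theta'}$ has magnitude at most $\gamma$. Its magnitude equals $\gamma$ on different-tag key-action pairs in context $\star$. These have $\bar\mu$-mass $(1-\eta)/4\ge1/8$, so the ratio is at most $8$.
- For the residual $f_{\theta'}-f_\theta$, put $\xi=\alpha_\theta\{z=z_{\theta'}(o)\}$. At keys, both measures use only actions that are open under $\theta$. The squared norm is $\gamma^2\epsilon\xi/2$ under $\rho^{\pi_\theta}_{\notin G}$. Context $\star$ alone contributes $\gamma^2\eta\xi/4$ under $\bar\mu$. The ratio is at most $2\epsilon/\eta=C_{\rm dyn}$.

The learner's input can be simulated from $N$ samples of $\mu_\theta$ and $K$ samples of $d_\theta$. The policy $\pi_\theta$ earns the maximum value $\gamma$ from every start. On a test pair from $\beta_\theta$, every action except the open site of the fork earns $0$. Since $\beta_\theta$ has weight $\epsilon/2$ in $d_0$, Lemma A.2 gives the claim. ∎

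### A.3 Proof of Theorem 5.4

Let $(L,C)=(M,C_{\rm goal})$ for Family I and $(L,C)=(N,C_{\rm dyn})$ for Family II. In both cases $\eta\le2\epsilon/C$. Set

$$
\epsilon=\frac1{104}\min\left\{1,\ \kappa-1,\ \sqrt{\frac{(\kappa-1)C\Lambda}{L}},\ \frac{\Lambda}{K\log(M+N)}\right\}. \tag{4}
$$

Let $k$ be the least power of two that is at least $\max\{4,\,416L\epsilon/(C\Lambda)\}$. Since $\Lambda\ge18$,

$$
k\le\max\{4,\ 832L\epsilon/(C\Lambda)\}\le M+N.
$$

Put $B=\lfloor\Lambda/(13\log k)\rfloor$. Then $B\ge1$, $B\ge\Lambda/(26\log k)$ and $k^{13B}\le e^\Lambda$. The conditions in (3) hold because

$$
\epsilon k\le\max\Big\{4\epsilon,\frac{832L\epsilon^2}{C\Lambda}\Big\}\le\kappa-1,\qquad
Bk\log k\ge\frac{\Lambda k}{26}\ge\frac{16L\epsilon}{C}\ge8L\eta,\qquad
4K\epsilon\le\frac{\Lambda}{26\log(M+N)}\le B.
$$

By Lemmas A.1, A.3 and A.4, both families belong to the class of Definition 5.3 and force regret at least $\gamma\epsilon/40$. One of them has $C\Lambda/L\ge\Delta/2$. Since $40\cdot104\sqrt2<6000$, the theorem follows. ∎

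### A.4 Analysis of TSS

**High-probability event.** The first lemma adapts the version-space argument of [15, 3]. We need a second moment in addition to the usual first moment.

**Lemma A.5.** With probability at least $1-2e^{-\Lambda}$, the following holds for all $\pi\in\Pi$. We have $V^\pi\in\mathcal V_\pi\subseteq\mathcal F$, and every $h\in\mathcal V_\pi$ satisfies

$$
\mathbb E_{d_0}(V^\pi-h)_+\le\sqrt{96\delta_{\rm dyn}}+2\delta_{\rm goal},\qquad
\mathbb E_{d_0}(V^\pi-h)_+^2\le192\delta_{\rm dyn}+4\delta_{\rm goal}.
$$

*Proof.* Fix $f\in\mathcal F$ and an action-independent $h\in\mathcal F$. Then $\mathcal Th\in\mathcal F$. Let $\mathcal E=\|f-\mathcal Th\|_{\bar\mu}^2$. The variable $(f(x,a)-\gamma h(x'))^2-(\mathcal Th(x,a)-\gamma h(x'))^2$ lies in $[-1,1]$, has mean $\mathcal E$, and has second moment at most $4\mathcal E$.

Apply Bernstein's inequality with failure probability $2e^{-4\Lambda}$ and take a union bound. With probability at least $1-e^{-\Lambda}$, all such pairs satisfy

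$$
|\ell(f,h)-\ell(\mathcal Th,h)-\mathcal E|\le\sqrt{\frac{32\mathcal E\Lambda}{N'}}+\frac{16\Lambda}{3N'}\le\frac{\mathcal E}2+\frac{24\Lambda}{N'}. \tag{5}
$$

By another union bound, with probability at least $1-e^{-\Lambda}$, every binary $g\in\mathcal G$ that equals $1$ on the examples has $\|g-R\|^2_{\mu_{\rm goal}}=\mu_{\rm goal}\{g=0\}\le2\Lambda/M'$. Assume that both events hold.

Assumption 5.1 gives $V^\pi=\max(R,Q^\pi(\cdot,\pi))\in\mathcal F$. Also $V^\pi=\max(R,(\mathcal TV^\pi)(\cdot,\pi))$. By (5), the pair $(f,g)=(\mathcal TV^\pi,R)$ is feasible, so $V^\pi\in\mathcal V_\pi$. By (5) again, every feasible pair has $\mathcal E\le96\Lambda/N'$.

Let $h=\max(g,f(\cdot,\pi))$ come from a feasible pair, and put $D=V^\pi-h$. On $G$ we have $D\le1-g$. Off $G$ we have $D\le(\mathcal TD)(\cdot,\pi)+(\mathcal Th-f)(\cdot,\pi)$. Iterating gives

$$
D(x_0)_+\le\mathbb E_\pi\Big[\sum_{t<T}\gamma^t|\mathcal Th-f|(x_t,a_t)+\gamma^T(1-g(x_T))\ \Big|\ x_0\Big].
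$$

Now use Jensen's inequality, Cauchy–Schwarz, $\sum_t\gamma^t\le H$ and the fact that $g$ is binary:

$$
\mathbb E_{d_0}D_+\le\sqrt H\,\|f-\mathcal Th\|_{\rho^\pi_{\notin G}}+\|g-R\|^2_{\rho^\pi_{\in G}},\qquad
\mathbb E_{d_0}D_+^2\le2H\|f-\mathcal Th\|^2_{\rho^\pi_{\notin G}}+2\|g-R\|^2_{\rho^\pi_{\in G}}.
$$

Definition 5.2 completes the proof. ∎

**Amount of pessimism.** Let $\psi(y)=y_++y_+^2/(4r)$.

**Lemma A.6.** Let $h$ be a bounded random variable with $\mathbb E(U-h)_+=r$. Then $v-U+r\le\mathbb E\,\psi(v-h)$ for every real $v$.

*Proof.* Put $y=v-h$ and $D=v-U$, so that $r=\mathbb E(y-D)_+$. If $D\le0$, then $r\le\mathbb Ey_+-D$, which gives the claim.

If $D>0$, then $(y-D)_+\le y_+$ and $(y-D)_+\le y_+^2/(4D)$. Taking expectations gives $r\le\mathbb Ey_+$ and $D\le\mathbb Ey_+^2/(4r)$. Add these two inequalities. ∎

**Proof of Theorem 5.5.** Condition on transitions and goal examples for which Lemma A.5 holds. The complementary event contributes at most $2e^{-\Lambda}$ to the regret.

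*Step 1: overestimation.* We use the exponential-weights bound [2, Theorem 2.2]. For at most $e^\Lambda$ experts, gains in $[0,2]$, $I$ rounds and step size $\sqrt{2\Lambda/I}$, it states that no expert's average gain exceeds the algorithm's by more than $\sqrt{2\Lambda/I}$.

By (2), $\sum_{\pi'}\mathbb E_{h\sim w_{\pi'}}y^j_{\pi'}(h)=r$ in every round. Apply the bound to the expert $V^{\pi'}\in\mathcal V_{\pi'}$ and sum over $\pi'\in\Pi$:

$$
\frac1I\sum_j\hat{\mathbb E}\big(U^j_{\sigma_j(x)}(x)-V^{\sigma_j(x)}(x)\big)_+\le r+|\Pi|\sqrt{2\Lambda/I}\le r+\frac1n. \tag{6}
$$

*Step 2: pointwise regret.* Lemma A.6 and the inequality $U^j_\pi(x)\le U^j_{\sigma_j(x)}(x)$ give

$$
V^\pi(x)-V^{\sigma_j(x)}(x)\le\mathbb E_{h\sim w^j_\pi}\psi\big(V^\pi(x)-h(x)\big)+\big(U^j_{\sigma_j(x)}(x)-V^{\sigma_j(x)}(x)\big)_+-r, \tag{7}
$$

where $w^j_\pi$ is the weight vector in round $j$. Let $\operatorname{reg}(x)$ be the average of the left side over $j$.

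*Step 3: symmetrization.* Let $\lambda\le\kappa$ be the density of $d_0$ with respect to $\nu$. The regret equals $\mathbb E[\lambda(x_0)\operatorname{reg}(x_0)]$ when $x_0,\dots,x_n$ are all i.i.d. from $\nu$. The function $\operatorname{reg}$ depends on these points only through their empirical measure. By exchangeability, the regret also equals $\mathbb E\,\hat{\mathbb E}[\lambda\operatorname{reg}]$.

Put $Z_h=\lambda\,\psi(V^\pi-h)$. Multiply (7) by $\lambda$ and average. Using (6) and $\mathbb E\,\hat{\mathbb E}\lambda=1$, we obtain

$$
\mathbb E[J(\pi)-J(\hat\pi)]\le\mathbb E\max_{h\in\mathcal V_\pi}\hat{\mathbb E}Z_h+(\kappa-1)r+\frac\kappa n.
$$

*Step 4: the maximum.* We have $0\le Z_h\le b:=2\kappa/r$. Since $e^y\le1+2y$ on $[0,1]$, it follows that $\mathbb E_\nu e^{Z_h/b}\le\exp(2\mathbb E_\nu Z_h/b)$. Jensen's inequality and independence give

$$
\mathbb E\max_h\hat{\mathbb E}Z_h\le\frac b{n+1}\log\sum_h\mathbb E\,e^{(n+1)\hat{\mathbb E}Z_h/b}\le2\max_h\mathbb E_{d_0}\psi(V^\pi-h)+\frac{2\kappa\Lambda}{rn}.
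$$

By Lemma A.5 and $r\le1$, the first term on the right is $\lesssim\sqrt{\delta_{\rm dyn}}+(\delta_{\rm dyn}+\delta_{\rm goal})/r$. ∎

### A.5 Proofs of the Corollaries

We use throughout that regret is at most $1$ and that $e^{-\Lambda}\le1/(M+N)$.

**Proof of Corollary 5.6.** We may assume $E_0\le1$. Attach an independent context from $q$ to each transition, so that $N'=N$ and $M'=M$. Apply Theorem 5.5 with the better of the following two choices.

- Take $\nu=p\otimes q$, $n=\lceil\kappa M\rceil$ and $r=\min\{1,\sqrt{H\Delta/(\kappa-1)}\}$. The regret is $\lesssim E_0+\min\{\kappa-1,\sqrt{(\kappa-1)H\Delta}\}$.
- If $K\ge1$, use the paired samples as reference points and take $r=1$. Then $\nu=d_0$ and the domination ratio is $1$. The regret is $\lesssim E_0+\Lambda/K$.

If $\kappa\ge2$ and $\kappa\Delta\le1$, then $E_0\lesssim\sqrt{H\kappa\Delta}$. The last claim now follows from Theorem 5.4. ∎

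**Proof of Corollary 5.7.** (1) Use Family I with $\kappa=M+N$, $C_{\rm goal}=1$, $K=0$ and $\Lambda=13\log(M+N)$. Equation (4) gives $\epsilon=1/104$, and Lemma A.3 gives the claim.

(2) Let $n=\lfloor\min(M,N)/2\rfloor$. Since $\kappa_0\ge1$, the claim is trivial if $\Lambda>n$. Otherwise, for $i\le2n$, attach the context of the $i$-th goal example to the $i$-th transition. Use the indices $i\le n$ to build the sets $\mathcal V_\pi$. This is permitted because Lemma A.5 does not require its two samples to be independent of each other.

The state-context pairs with $n<i\le2n$ are independent reference points from $\nu(s,c)=\mu_{\rm dyn}(s)q(c)$. Apply Theorem 5.5 with $r=\sqrt{\Lambda/n}$, and use $\sqrt{H\mathfrak C_{\rm dyn}(\pi)}\le1+H\mathfrak C_{\rm dyn}(\pi)$.

(3) Since $d_0(G)=0$, the $t=0$ term of $\rho^\pi_{\notin G}\le W\bar\mu$ shows that part (2) applies with $\kappa_0=W$. This gives the upper bound.

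For the lower bound, use Family I with $\kappa=W/4\ge2$, $C_{\rm goal}=W$ and $K=0$. By Lemma A.3, $\pi_\theta$ has density-ratio coverage $W$. Since $\kappa-1\ge W/8\ge1$, equation (4) and Lemma A.3 give regret at least

$$
\frac{\gamma}{2080}\min\left\{1,\ W\sqrt{\frac{\Lambda}{8M}}\right\}.
$$

This matches the upper bound up to factors depending only on $\gamma$. ∎
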